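# The Marchenko–Pastur Barrier for the Marginal Likelihood of Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For a cold Gaussian process on inputs with independent whitened coordinates, the optimally regularized Bayes free energy is known to decrease along an explicit curve as the dimension grows. We ask whether another kernel, feature map or input distribution can do better. For iid data with noisy labels, we prove that every prior with the same number of features and the same uniform bound on its residual variance lies above this curve, up to an explicit $O(n^{-1/2})$ error. No moment, rank or independence condition is placed on the features. For finite-rank kernels, the bound survives data-dependent regularization, and attaining it forces a Marchenko–Pastur spectrum. If the residual variance is bounded only on average, we construct kernels that beat the curve, by a factor that can be arbitrarily large, and we prove that they are optimal. Finally, at the interpolation threshold, every model with nearly optimal free energy has large predictive error. The main tool is a joint concavity theorem for expected log-determinants under Poisson sampling.

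## 1 Introduction

The marginal likelihood is the usual criterion for choosing the kernel and hyperparameters of a Gaussian process (GP), and its behavior in high dimensions is now partly understood. Hodgkinson, van der Heide, Roosta and Mahoney (2023) considered a *cold* GP, whose likelihood assumes less noise than the labels contain. They computed its Bayes free energy when the number of covariates $d$ is proportional to the sample size $n$. Under optimal regularization the free energy decreases with $d/n$, so even covariates made of pure noise improve it.

This raises a design question. If arbitrary noise covariates help, how much more could well-chosen features help? The existing computation rests on the Marchenko–Pastur law, which can fail for sparse, heavy-tailed or dependent features. Jensen's inequality does not settle the question either. The free energy is the sum of a data-fit term, which is convex in the Gram matrix, and a log-determinant, which is concave. Spreading the spectrum raises the first and lowers the second.

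We solve the design problem over all input distributions. A prior is described by a number $d$ of unrestricted features and by the *residual variance* that these features leave unexplained. Our results are as follows (see also Table 1).

- ***Optimality** (Theorems 1 and 2): Under a uniform bound on the residual variance, no GP asymptotically beats the curve of Hodgkinson et al. A finite-rank GP that attains it has a Marchenko–Pastur spectrum.*
- ***Improvement** (Theorem 3): Under a positive bound on the average residual variance, the curve can always be beaten. An optimal GP spends its features on one part of the input space and its residual variance on the rest.*
- ***Double descent** (Proposition 1): With $d=n$ features, every GP whose mean free energy is within a constant of the optimum has predictive error of order at least the inverse temperature.*

| Residual variance beyond $d$ features | Least limiting mean free energy | An optimal kernel |
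|---|---|---|
| Zero | $\mathcal F_{\rm MP}(\gamma,c)$ (Thms. 1, 2) | Linear |
| At most $\beta_0$ everywhere | $\mathcal F_{\rm MP}(\gamma+\beta_0,c)$ (Thm. 1) | Linear plus quadratic |
| At most $\beta_0$ on average | $\mathcal F_{\rm split}(\gamma,\beta_0,c)$, strictly smaller (Thm. 3) | Two blocks |

*Table 1: Optimal free energy over all iid models at temperature $\gamma$, as $d/n\to c$.*

The difficulty is that a general iid Gram matrix has no tractable limiting spectrum. We avoid computing one. When the sample size is Poisson, the expected log-determinant is jointly concave in the noise variances, the prior precision and the strength of the data (Proposition 2). One tangent plane of this function then gives a lower bound that is asymptotically exact in the Marchenko–Pastur case.

## 2 Background

### 2.1 Marginal Likelihood

GP regression combines a prior $f\sim\mathcal{GP}(0,\lambda^{-1}k)$ with the likelihood $Y_i\sim\mathcal N(f(X_i),\gamma)$. Here $\lambda>0$ is the regularization parameter and $\gamma>0$ is the temperature. Let $K_X$ be the Gram matrix of $X_1,\dots,X_n$, and put $A=\gamma I+\lambda^{-1}K_X$. The **Bayes free energy**, or negative log marginal likelihood, is
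$$
\mathcal F_n^\gamma=\tfrac12Y^\top A^{-1}Y+\tfrac12\log\det A+\tfrac n2\log2\pi .
$$
If the pairs $(X_i,Y_i)$ are independent and $\operatorname{Var}(Y_i\mid X_i)\ge1$, then
$$
2\,\mathbb E\mathcal F_n^\gamma\ge\mathbb E\operatorname{tr}g(A)+n\log2\pi,\qquad g(v):=\frac1v+\log v. \tag{1}
$$
Equality holds for *pure noise labels*, meaning standard normal labels independent of the inputs. Since $g\ge1$, the expected mean free energy is at least the entropy $\frac12\log(2\pi e)$.

### 2.2 Features and Residual Variance

We write the prior covariance as
$$
\lambda^{-1}k(x,x')=\langle\varphi_1(x),\varphi_1(x')\rangle+\langle\varphi_2(x),\varphi_2(x')\rangle, \tag{2}
$$
where $\varphi_1$ takes values in $\mathbb R^d$ and $\varphi_2$ in a separable Hilbert space. The **residual variance** is $b(x)=\|\varphi_2(x)\|^2$. The case $b\equiv0$ is Bayesian linear regression on $d$ arbitrary features.

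For the Gaussian kernel, and for inner product kernels with nonnegative Taylor coefficients, the constant and linear terms supply $d+1$ features. If $\|X\|^2/d\to1$ in probability, then $b(X)$ converges in probability to the quantity that Hodgkinson et al. call $\beta_0$.

### 2.3 The Marchenko–Pastur Curve

Let $\ell(q)=-q-\log(1-q)$ on $[0,1)$, with $\ell(q)=0$ for $q<0$ and $\ell(q)=\infty$ for $q\ge1$. This function is convex and nondecreasing. For $t\in(0,1)$ and $c>0$, define
$$
J_{t,c}(w)=w-\log w+c\,\ell\Big(\frac{1-tw}{c}\Big),\qquad J^*(t,c)=\min_{w>0}J_{t,c}(w),
$$
$$
\mathcal F_{\rm MP}(t,c)=\tfrac12J^*(t,c)+\tfrac12\log2\pi .
$$
The function $J_{t,c}$ is strictly convex where it is finite. Its minimizer is $w^*=(1-p^*)/t>1$, where $p^*\in(0,1\wedge c)$ solves
$$
\frac1{1-p}+\frac p{c-p}=\frac1t .
$$
We also set
$$
S_c(p)=\frac{p}{(1-p)(1-p/c)},\qquad s^*(t,c)=t\,S_c(p^*).
$$
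The monotone curve in Theorem 1(c) of Hodgkinson et al. is $c\mapsto\mathcal F_{\rm MP}(\gamma+\beta_0,c)$, and $s^*=\alpha/\lambda^*$ in their notation. Appendix A verifies this identification.

## 3 Related Work

**Free Energy in High Dimensions.** Asymptotic study of the evidence goes back at least to Bruce and Saad (1994). Clarté et al. (2022) analyzed empirical Bayes for random feature classifiers. Wilson et al. (2026) extended the computation of Hodgkinson et al. to conjugate and neural tangent kernels, and determined when these approach the entropy $\frac12\log(2\pi e)$. Each of these works treats particular random matrix ensembles. The entropy is the only general lower bound we know of in this literature. Theorem 1 replaces it with the optimal bound at every ratio $d/n$.

**Distribution-Free Lower Bounds.** Mourtada (2022) and Holzmüller (2021) showed that isotropic Gaussian features asymptotically minimize the noise sensitivity of unregularized least squares among full-rank designs. These are the closest precedents for our results. They concern inverse moments, to which convexity applies directly. Ghosh and Belkin (2022) gave a distribution-free trade-off between training and test error. Their general bound stays bounded at $d=n$, and their sharper bound there assumes a Marchenko–Pastur spectrum. Burt et al. (2020) bounded from below the number of inducing variables needed to approximate a given GP posterior, which is a different objective from ours.

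**Concavity and Interpolation.** Xie (2026, Lemma 6.1), in a study of rigidity for radial Marchenko–Pastur laws, used two rank-one updates to prove that an expected log-determinant is concave in the common law of the columns. Dughmi et al. (2011) proved concavity of matroid rank under Poisson rounding. Our Lemma 3 is an infinitesimal relative of these facts. Poisson sampling, positivity through a power series, and interpolation to a decoupled system are familiar from spin glasses (Guerra, 2003; Franz and Leone, 2003). The expression in our bound has the form of the limiting log-determinants of Verdú and Shamai (1999) and Hachem et al. (2007). To our knowledge, the joint concavity in Proposition 2 and the resulting free energy bounds are new.

## 4 Optimality in Bayes Free Energy

We work under the following conditions throughout.

**Assumption.** *The pairs $(X_i,Y_i)$ are iid, and $X_i$ has law $\rho$ on an arbitrary measurable space. The labels satisfy $\mathbb EY_i^2<\infty$ and $\operatorname{Var}(Y_i\mid X_i)\ge1$. The prior has the form (2), with $\varphi=(\varphi_1,\varphi_2)$ measurable and fixed before the sample is drawn.*

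The regression function is unrestricted, and both $\varphi$ and the data distribution may depend on $n$. All results in Sections 4–6 are proved in Appendix D.

**Theorem 1 (Universal Lower Bound).** *Let $\gamma>0$ and $\beta_0\ge0$ satisfy $\gamma+\beta_0<1$.*

*(a) For all $n,d\ge1$,*
$$
\frac1n\mathbb E\mathcal F_n^\gamma\ \ge\ \mathcal F_{\rm MP}\Big(\gamma+\beta_0,\frac dn\Big)-\frac{\mathbb P(b(X)>\beta_0)}{2\gamma}-\frac1{4\gamma\sqrt n}.
$$

*(b) Let $d/n\to c\in(0,\infty)$. Take pure noise labels, inputs uniform on $\{-1,1\}^d$, and prior covariance*
$$
s^*(\gamma+\beta_0,c)\,\frac{x^\top x'}d+\beta_0\Big(\frac{x^\top x'}d\Big)^2 .
$$
*Then $b\equiv\beta_0$ and $n^{-1}\mathbb E\mathcal F_n^\gamma\to\mathcal F_{\rm MP}(\gamma+\beta_0,c)$.*

Part (b) is an instance of the limit computed by Hodgkinson et al. Part (a) shows that their curve is the lower envelope over all iid models with $b\le\beta_0$.

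In empirical Bayes, $\lambda$ is chosen after seeing the data. For finite-rank kernels this freedom does not help, and the optimal spectrum is unique. Let $\nu_c$ be the Marchenko–Pastur law, the limiting spectrum of $d^{-1}ZZ^\top$ for a standard Gaussian $Z\in\mathbb R^{n\times d}$ with $d/n\to c$.

**Theorem 2 (Empirical Bayes and Rigidity).** *Let $\gamma\in(0,1)$, $b\equiv0$ and $d/n\to c\in(0,\infty)$. Suppose that $Y_i$ given $X_i$ is normal with unit variance. Evaluate $\mathcal F_n^\gamma$ at any $\hat\lambda>0$ that is a measurable function of the data.*

*(a) For every $\epsilon>0$, $\ \mathbb P\big(n^{-1}\mathcal F_n^\gamma<\mathcal F_{\rm MP}(\gamma,c)-\epsilon\big)\to0$.*

*(b) If $n^{-1}\mathcal F_n^\gamma\to\mathcal F_{\rm MP}(\gamma,c)$ in probability, then the empirical spectral distribution of $\hat\lambda^{-1}K_X$ converges weakly in probability to $\nu_c$ dilated by $s^*(\gamma,c)$.*

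**Discussion of assumptions.** If the noise variance is at least $\sigma^2$, rescaling gives the curve $\log\sigma+\mathcal F_{\rm MP}((\gamma+\beta_0)/\sigma^2,c)$. Random features drawn independently of the sample are covered by conditioning. This includes conjugate kernels at initialization, with $d$ the width of the last hidden layer. Independence across observations is essential: $n$ orthogonal feature vectors of squared norm $1-\gamma$ give $A=I$, which attains the entropy with $d=n$.

Whitening alone does not suffice to attain the curve. Let $X$ be uniform on $\{\pm\sqrt d\,e_j:j\le d\}$, which has mean zero, unit covariance and finite moments. Its linear Gram matrix has rank $(c(1-e^{-1/c})+o(1))n$ with high probability. Since $c(1-e^{-1/c})<1\wedge c$, the spectrum has more mass at zero than $\nu_c$. By Theorem 2(b), no regularization reaches the curve. The limiting formula of Hodgkinson et al. therefore needs a further condition, such as the independence of coordinates used in their appendix. Without one, it remains valid as a lower bound.

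**Synthetic covariates.** Appending covariates independently to each observation preserves our Assumption, so Theorem 1 limits every such scheme. Appendix A shows that
$$
\mathcal F_{\rm MP}(t,c)-\tfrac12\log(2\pi e)\ \ge\ \frac{(1-t)^2}{4(1+c)}. \tag{3}
$$
Coming within $\epsilon$ of the entropy thus asymptotically requires $d/n\ge(1-\gamma-\beta_0)^2/(4\epsilon)-1$, however the features are designed.

## 5 Beating the Curve under an Average Constraint

It is natural to try replacing $b\le\beta_0$ by $\mathbb Eb(X)\le\beta_0$. For a trace-class prior, such a decomposition exists exactly when the Mercer eigenvalues after the $d$th sum to at most $\beta_0$. This relaxation changes the answer.

Let $g_0(v)=g(v\wedge1)$, and define
$$
\mathcal F_{\rm split}(\gamma,\beta_0,c)=\tfrac12\log2\pi+\tfrac12\min_{0\le\theta\le1}\Big\{\theta J^*\Big(\gamma,\frac c\theta\Big)+(1-\theta)\,g_0\Big(\gamma+\frac{\beta_0}{1-\theta}\Big)\Big\}. \tag{4}
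$$
Terms of weight zero are omitted, which makes the expression continuous in $\theta$.

**Theorem 3 (Optimal Curve for a Mercer Tail).** *Let $\gamma,\beta_0>0$ satisfy $\gamma+\beta_0<1$.*

*(a) If $\mathbb Eb(X)\le\beta_0$, then for all $n,d\ge1$,*
$$
\frac1n\mathbb E\mathcal F_n^\gamma\ge\mathcal F_{\rm split}\Big(\gamma,\beta_0,\frac dn\Big)-\frac1{4\gamma\sqrt n}.
$$

*(b) Let $d/n\to c\in(0,\infty)$ and let $\theta$ minimize (4). Take pure noise labels and inputs $(\xi,z)$, where $\xi\sim\mathrm{Bernoulli}(\theta)$ is independent of $z$, which is uniform on $\{-1,1\}^d$. The prior covariance*
$$
s^*\Big(\gamma,\frac c\theta\Big)\,\xi\xi'\,\frac{z^\top z'}d+\min\Big\{1-\gamma,\frac{\beta_0}{1-\theta}\Big\}(1-\xi)(1-\xi')\Big(\frac{z^\top z'}d\Big)^2
$$
*satisfies $\mathbb Eb(X)\le\beta_0$ and $n^{-1}\mathbb E\mathcal F_n^\gamma\to\mathcal F_{\rm split}(\gamma,\beta_0,c)$.*

*(c) For every $c>0$, $\ \mathcal F_{\rm split}(\gamma,\beta_0,c)<\mathcal F_{\rm MP}(\gamma+\beta_0,c)$. If $c<1$ and $\gamma=\beta_0^2$, then*
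$$
\limsup_{\beta_0\to0}\frac{\mathcal F_{\rm split}(\gamma,\beta_0,c)}{\mathcal F_{\rm MP}(\gamma+\beta_0,c)}\le1-c .
$$

Taking $c$ close to one makes the improvement an arbitrarily large factor. The gain comes from letting the two blocks have different predictive variances. The features serve fewer observations, and the residual variance is spent only where there are no features.

## 6 Double Descent at Near-Optimal Free Energy

Hodgkinson et al. observed that predictive loss can peak at $d=n$ even when the free energy is optimally tuned. We show that no choice of features removes this conflict.

Let $\bar f_j$ be the posterior mean after $j$ observations, for a fixed prior and temperature. Its excess risk at a new input is
$$
\mathcal R_j=\mathbb E\big(\bar f_j(X)-\mathbb E[Y\mid X]\big)^2 .
$$
Thus $\mathcal R_{n-1}$ is the expected excess leave-one-out error, and $\mathcal R_n$ is the excess test error. The expected posterior predictive $L^2$ loss at one test point is at least $1+\mathcal R_j$.

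**Proposition 1.** *Let $b\equiv0$, and let $p=n^{-1}\mathbb E\operatorname{tr}[K_X(K_X+\lambda\gamma I)^{-1}]$.*

*(a) For all $n\ge2$,*
$$
\mathcal R_{n-1}+\mathcal R_n\ge\frac{p^2}{(d+1)/n-p^2}.
$$

*(b) Fix $\gamma\in(0,1)$ and $\Delta\ge0$, and let $d=n\to\infty$. If $\limsup n^{-1}\mathbb E\mathcal F_n^\gamma\le\mathcal F_{\rm MP}(\gamma,1)+\Delta$, then*
$$
\liminf\,(\mathcal R_{n-1}+\mathcal R_n)\ge\frac1{4\gamma(1+\sqrt\Delta)^2}-1 .
$$

The isotropic linear model with pure noise labels has $\mathcal R_n\to p^2/(c-p^2)$ (Appendix A), so part (a) is sharp up to a factor of two. At $c=1$ and optimal regularization, this limit is $(1-\gamma)^2/(4\gamma)$. By part (b), keeping the predictive error bounded as $\gamma\to0$ costs a mean free energy of order $1/\gamma$. That is the order obtained with no features at all, whereas the optimum $\mathcal F_{\rm MP}(\gamma,1)$ is of order $\log(1/\gamma)$.

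## 7 Conclusion

We have determined how far the monotone free energy curve of a cold GP can be lowered by changing the kernel and the input distribution. There are three consequences for model design.

- At a given number of features and a uniform residual bound, **independent isotropic features are already optimal**.
- At a given Mercer tail, **the optimum requires a nonuniform residual variance**.
- At the interpolation threshold and low temperature, **near-optimal marginal likelihood and bounded predictive error are incompatible**.

The lower bounds hold for every regression function, but we have shown that they are attained only for pure noise labels. Features learned from the training sample fall outside our Assumption. We have also not extended Theorem 2 to nonzero residual variance.

---

## Appendix A. Marchenko–Pastur Theory

This appendix rewrites known limits in our notation. We use the theorem of Marchenko and Pastur (1967) in the following form. Let $Z\in\mathbb R^{n\times d}$ have iid standard normal or uniform sign entries, and let $d/n\to c$. The empirical spectral distribution of $W=d^{-1}ZZ^\top$ converges almost surely to a law $\nu_c$, which has mass $(1-c)_+$ at zero and satisfies
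$$
\int\frac{zx}{1+zx}\,\nu_c(dx)=S_c^{-1}(z),\qquad z>0. \tag{5}
$$
Here $S_c$ is an increasing bijection from $[0,1\wedge c)$ to $[0,\infty)$, with
$$
(\log S_c)'(p)=\frac1p+\frac1{1-p}+\frac1{c-p}=\frac{c-p^2}{p(1-p)(c-p)}. \tag{6}
$$
Define $\Psi_c(p)=-\log(1-p)+c\,\ell(p/c)$. A change of variables gives
$$
\int_0^1S_c^{-1}\big(vS_c(p)\big)\frac{dv}v=\int_0^py\,(\log S_c)'(y)\,dy=\Psi_c(p). \tag{7}
$$
By (5) and (7), $\int\log(1+zx)\,\nu_c(dx)=\Psi_c(p)$ when $z=S_c(p)$. Hence, for $s=tS_c(p)$,
$$
\int g(t+sx)\,\nu_c(dx)=\frac{1-p}t+\log t+\Psi_c(p)=J_{t,c}\Big(\frac{1-p}t\Big). \tag{8}
$$
The minimum over $s$ is $J^*(t,c)$, attained at $s^*(t,c)$.

The limiting free energy of Hodgkinson et al. is $\frac12\log2\pi$ plus half the left side of (8), with $t=\gamma+\beta_0$ and $s=\alpha/\lambda$. This proves the identification in Section 2.3.

**Lemma 1 (Hypercube Model).** *Let the inputs be uniform on $\{-1,1\}^d$, with prior covariance $s\,x^\top x'/d+\beta(x^\top x'/d)^2$ for fixed $s,\beta\ge0$. If $d/n\to c$, then*
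$$
n^{-1}\mathbb E\operatorname{tr}g(A)\to\int g(\gamma+\beta+sx)\,\nu_c(dx).
$$

*Proof.* We have $A=\gamma I+sW+\beta\,W\circ W$, where $\circ$ is the entrywise product, and $\mathbb E\|W\circ W-I\|_F^2\le3n^2/d^2$. Since $g$ is Lipschitz on $[\gamma,\infty)$, the Hoffman–Wielandt inequality lets us replace $W\circ W$ by $I$ at a cost of $O(n^{-1/2})$. The Marchenko–Pastur theorem then applies. Uniform integrability follows from the boundedness of $n^{-1}\mathbb E\operatorname{tr}W^2$. ∎

To prove (3), put $v=1/w^*\in(t,1)$. Then
$$
w^*-1-\log w^*\ge\int_1^{w^*}\Big(1-\frac1y\Big)\frac{dy}{y^2}=\frac{(1-v)^2}2 .
$$
Also $\ell(q)\ge q^2/2$ for $q\ge0$, and $p^*=w^*(v-t)\ge v-t$. By Cauchy–Schwarz,
$$
J^*(t,c)-1\ge\frac{(1-v)^2}2+\frac{(v-t)^2}{2c}\ge\frac{(1-t)^2}{2(1+c)}.
$$

Finally, take prior covariance $\gamma z\,x^\top x'/d$ with $z=S_c(p)$, and pure noise labels. By (5) and (6),
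$$
\mathcal R_n=\frac zd\,\mathbb E\operatorname{tr}\big[zW(I+zW)^{-2}\big]\to\frac{S_c(p)}{c\,(\log S_c)'(p)}=\frac{p^2}{c-p^2},
$$
as stated in Section 6.

## Appendix B. Poisson Sampling

Let $X_1,X_2,\dots$ be iid with law $\rho$, and let $N\sim\mathrm{Poisson}(n)$ be independent of them. Write $\Xi$ for the multiset $\{X_1,\dots,X_N\}$. The identity $j\,\mathbb P(N=j)=n\,\mathbb P(N=j-1)$ gives the Mecke formulas
$$
\begin{aligned}
\mathbb E\sum_{i\le N}F(X_i;\Xi\setminus X_i)&=n\int\mathbb EF(x;\Xi)\,\rho(dx),\\
\mathbb E\sum_{i\ne j}F(X_i,X_j;\Xi\setminus\{X_i,X_j\})&=n^2\iint\mathbb EF(x,x';\Xi)\,\rho(dx)\rho(dx').
\end{aligned}\tag{9}
$$
The same sample $\Xi$ appears on the right of both formulas. This will let us complete a square with no error term.

We first bound the cost of returning to a fixed sample size. For finite-dimensional $\varphi$, put $u_i=\varphi(X_i)/\sqrt\gamma$ and
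$$
G_j=\Big(I+\sum_{i\le j}u_iu_i^\top\Big)^{-1},\qquad D_j=\operatorname{tr}(I-G_j).
$$
Let $A_j$ be the matrix $A$ formed from the first $j$ inputs. Then
$$
\Lambda_j:=\operatorname{tr}g(A_j)=\frac{j-D_j}\gamma+j\log\gamma-\log\det G_j. \tag{10}
$$

**Lemma 2 (Fixed Sample Size).** *For finite-dimensional $\varphi$,*
$$
0\le D_{j+1}-D_j\le1,\qquad|\mathbb ED_N-\mathbb ED_n|\le\frac{\sqrt n}2,\qquad\mathbb E\Lambda_n\ge\mathbb E\Lambda_N-\frac{\sqrt n}{2\gamma}.
$$

*Proof.* With $u=u_{j+1}$, the Sherman–Morrison formula gives
$$
D_{j+1}-D_j=\frac{u^\top G_j^2u}{1+u^\top G_ju}\in[0,1].
$$
The second claim follows because $\mathbb E(N-n)_+=\mathbb E(n-N)_+\le\sqrt n/2$.

Let $L_j=-\mathbb E\log\det G_j$. If $L_1=\infty$, then $\mathbb E\Lambda_n=\infty$ and the last claim is trivial. Otherwise the increments $L_{j+1}-L_j=\mathbb E\log(1+u^\top G_ju)$ are finite. They are nonincreasing, since $G_j$ decreases in $j$ and $u$ is independent of $G_j$. Jensen's inequality gives $\mathbb EL_N\le L_n$, and (10) completes the proof. ∎

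The next lemma is where independence between observations enters the main argument.

**Lemma 3 (Leave-Two-Out Inequalities).** *Let $u$ be a bounded measurable map into $\mathbb R^m$, and let $P\succ0$ be deterministic. Put*
$$
u_i=u(X_i),\qquad G=\Big(P+\sum_{i\le N}u_iu_i^\top\Big)^{-1},\qquad H_{ij}=u_i^\top Gu_j .
$$

*(a) For every bounded measurable positive semidefinite kernel $k'$,*
$$
\mathbb E\sum_{i\ne j}H_{ij}\,k'(X_i,X_j)\ge0 .
$$

*(b) For every deterministic symmetric $B$ and bounded measurable $r$, with $r_i=r(X_i)$,*
$$
\mathbb E\operatorname{tr}\Big[\Big(G\Big(B+\sum_ir_iu_iu_i^\top\Big)\Big)^2\Big]\ \ge\ \mathbb E\sum_ir_i^2H_{ii}^2 .
$$

*Proof.* Given $\Xi$, define $C(x,x')=u(x)^\top Gu(x')$ and $\omega(x)=1/(1+C(x,x))$. Adding $x$ to the sample changes $Gu(x)$ to $\omega(x)Gu(x)$.

Let $C_2$ be the $2\times2$ Gram matrix of $C$ at $x,x'$. By the Woodbury identity, adding both points changes $C_2$ to $I-(I+C_2)^{-1}$. Its off-diagonal entry is
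$$
R(x,x')=\frac{C(x,x')}{(1+C(x,x))(1+C(x',x'))-C(x,x')^2}=\sum_{j\ge0}\big(\omega(x)\omega(x')\big)^{j+1}C(x,x')^{2j+1}.
$$
The series converges because $\omega(x)\omega(x')C(x,x')^2\le(1-\omega(x))(1-\omega(x'))<1$.

Let $R_0(x,x')=\omega(x)\omega(x')C(x,x')$ be the first term. By the Schur product theorem, $R_0$ and $R-R_0$ are positive semidefinite kernels. So are the pointwise products $Rk'$ and $R^2-R_0^2=(R-R_0)(R+R_0)$. A bounded positive semidefinite kernel has nonnegative integral against $r(x)r(x')\rho(dx)\rho(dx')$. By (9), the expectation in (a) is $n^2\,\mathbb E\iint Rk'\,d\rho\,d\rho\ge0$.

For (b), expand the trace as
$$
\operatorname{tr}(GBGB)+2\sum_ir_i\,u_i^\top GBGu_i+\sum_{i\ne j}r_ir_jH_{ij}^2+\sum_ir_i^2H_{ii}^2 .
$$
Define the random symmetric matrix $T=n\int r\,\omega^2uu^\top d\rho$. By (9), the second term has expectation $2\,\mathbb E\operatorname{tr}(GBGT)$. The third has expectation
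$$
n^2\,\mathbb E\iint r(x)r(x')R^2\,d\rho\,d\rho\ \ge\ n^2\,\mathbb E\iint r(x)r(x')R_0^2\,d\rho\,d\rho=\mathbb E\operatorname{tr}(GTGT).
$$
The first three terms therefore contribute at least $\mathbb E\|G^{1/2}(B+T)G^{1/2}\|_F^2\ge0$. ∎

## Appendix C. Concavity of the Log-Determinant

We now allow the noise variance to depend on the input. Let $a$ be a positive measurable function, bounded above and away from zero. For $P\succ0$ and $\tau\ge0$, define
$$
\mathcal L(a,P,\tau)=\mathbb E\Big[\sum_{i\le N}\log a(X_i)+\log\det\Big(P+\tau\sum_{i\le N}\frac{\varphi(X_i)\varphi(X_i)^\top}{a(X_i)}\Big)\Big].
$$
Then $\mathcal L(\gamma,I,1)=\mathbb E\log\det A_N$, while the value at $\tau=0$ is explicit.

**Proposition 2 (Joint Concavity).** *If $\varphi$ is bounded and finite-dimensional, then $\mathcal L$ is jointly concave in $(a,P,\tau)$.*

*Proof.* By continuity, it suffices to consider line segments on which $\tau>0$. Use dots for derivatives along such a segment. The first two derivatives of the integrand are bounded by a polynomial in $N$, so we may differentiate under the expectation.

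At a given point of the segment, put
$$
u=\sqrt{\tau/a}\;\varphi,\qquad\eta=\dot a/a,\qquad r=\dot\tau/\tau-\eta .
$$
The first and second derivatives of $\tau/a$ are $r\tau/a$ and $-2\eta r\tau/a$. Thus $M=P+\sum_iu_iu_i^\top$ satisfies
$$
\dot M=\dot P+\sum_ir_iu_iu_i^\top,\qquad\ddot M=-2\sum_i\eta_ir_iu_iu_i^\top .
$$
With $G=M^{-1}$, Lemma 3(b) gives
$$
\ddot{\mathcal L}=-\mathbb E\Big[\sum_i\eta_i^2+2\sum_i\eta_ir_iH_{ii}+\operatorname{tr}\big((G\dot M)^2\big)\Big]\le-\mathbb E\sum_i(\eta_i+r_iH_{ii})^2\le0 .\qquad∎
$$

A tangent plane of $\mathcal L$ yields the bound from which Theorems 1 and 3 both follow.

**Proposition 3 (Variational Lower Bound).** *Let $\varphi$ be bounded and finite-dimensional, and let $c=d/n$. There is a measurable function $w$ with values in $(0,1/\gamma]$, bounded away from zero, such that*
$$
\frac1n\mathbb E\Lambda_N\ \ge\ \int(w-\log w)\,d\rho+c\,\ell\Big(\frac1c\int\big(1-(\gamma+b)w\big)_+\,d\rho\Big). \tag{11}
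$$

*Proof.* Use the notation of Lemma 3 with $u=\varphi/\sqrt\gamma$ and $P=I$, so that $G=G_N$. Let $\Phi$ be the matrix with rows $\varphi(X_i)^\top$. The Woodbury identity gives
$$
\gamma A_N^{-1}=I-H,\qquad I-G=\Phi^\top A_N^{-1}\Phi .
$$
Let $w$ be the expected predictive precision,
$$
w(x)=\mathbb E\,\frac1{\gamma+\varphi(x)^\top G\varphi(x)}.
$$
By Sherman–Morrison and (9), every bounded $\psi$ satisfies
$$
\mathbb E\sum_i\psi(X_i)(A_N^{-1})_{ii}=\mathbb E\sum_i\psi(X_i)\frac{1-H_{ii}}\gamma=n\int\psi w\,d\rho. \tag{12}
$$
In particular, $\mathbb E\operatorname{tr}A_N^{-1}=n\int w\,d\rho$, and
$$
D:=\mathbb E\operatorname{tr}H=\mathbb E\operatorname{tr}(I-G)=n\int(1-\gamma w)\,d\rho .
$$
Let $\Pi$ project onto the $d$ coordinates of $\varphi_1$, and put $q=d^{-1}\mathbb E\operatorname{tr}[\Pi(I-G)]\in[0,1)$.

*Step 1: the log-determinant.* Consider the segment from $(\gamma,I,1)$ to $\big(1/w,\ I+\frac q{1-q}\Pi,\ 0\big)$. At its far end, $\mathcal L$ equals $-n\int\log w\,d\rho-d\log(1-q)$. The derivative at its start has three contributions:

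- from $a$, by (12): $\ n\int(1/w-\gamma)w\,d\rho=D$;
- from $P$: $\ \frac q{1-q}\,\mathbb E\operatorname{tr}(\Pi G)=dq$;
- from $\tau$: $\ -\mathbb E\operatorname{tr}H=-D$.

Their sum is $dq$. By Proposition 2, the value at the far end is at most $\mathcal L(\gamma,I,1)+dq$. That is,
$$
\mathbb E\log\det A_N\ge-n\int\log w\,d\rho+d\,\ell(q). \tag{13}
$$

*Step 2: the residual.* Let $k'(x,x')=\langle\varphi_2(x),\varphi_2(x')\rangle$. The off-diagonal entries of $A_N^{-1}$ are $-H_{ij}/\gamma$. Lemma 3(a) and (12) give
$$
D-dq=\mathbb E\sum_{i,j}(A_N^{-1})_{ij}\,k'(X_i,X_j)\le n\int bw\,d\rho .
$$
Therefore
$$
cq\ge\int\big(1-(\gamma+b)w\big)\,d\rho. \tag{14}
$$

*Step 3: the positive part.* Let $E=\{(\gamma+b)w<1\}$. Apply (14) to the feature map $\varphi\mathbf 1_E$, and mark its quantities with tildes. Since $\tilde G\succeq G$, we have $\tilde q\le q$, and $\tilde w\le w$ on $E$. Outside $E$ we have $\tilde w=1/\gamma$ and $\tilde b=0$, so the integrand vanishes there. Hence
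$$
cq\ge c\tilde q\ge\int_E\big(1-(\gamma+b)\tilde w\big)\,d\rho\ge\int\big(1-(\gamma+b)w\big)_+\,d\rho .
$$
Insert this into (13), using monotonicity of $\ell$, and add $\mathbb E\operatorname{tr}A_N^{-1}$. ∎

For finite-rank kernels, we also need to compare different levels of regularization.

**Lemma 4 (Comparison Across Scales).** *Let $\varphi$ be any measurable map into $\mathbb R^d$, and let $c=d/n$. For $z>0$, define*
$$
G(z)=\Big(I+z\sum_{i\le N}\varphi(X_i)\varphi(X_i)^\top\Big)^{-1},\qquad p(z)=\frac1n\mathbb E\operatorname{tr}\big(I-G(z)\big).
$$
*Then $p(z)\in[0,1\wedge c)$, and*
$$
p(vz)\ge S_c^{-1}\big(vS_c(p(z))\big)\qquad\text{for }0<v\le1. \tag{15}
$$
*Consequently, $-n^{-1}\mathbb E\log\det G(z)\ge\Psi_c(p(z))$.*

*Proof.* The range of $p$ follows from $\operatorname{tr}(I-G)<N\wedge d$ when $N\ge1$. By truncation and bounded convergence, it suffices to prove (15) for bounded $\varphi$. We may also assume that $\varphi$ is not almost surely zero, so that $p>0$.

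Apply Lemma 3(b) with $u=\sqrt z\,\varphi$, $P=I$, $r\equiv1$ and $B=(1-y)I$. For every real $y$, this gives
$$
\mathbb E\operatorname{tr}\big[(I-yG)^2\big]\ge\mathbb E\sum_iH_{ii}^2\ge\frac{(\mathbb E\operatorname{tr}H)^2}{\mathbb EN}=np^2 .
$$
Since $n^{-1}\mathbb E\operatorname{tr}G=c-p$, minimizing over $y$ yields $n^{-1}\mathbb E\operatorname{tr}G^2\ge(c-p)^2/(c-p^2)$. Therefore
$$
zp'(z)=\frac1n\mathbb E\operatorname{tr}(G-G^2)\le\frac{p(1-p)(c-p)}{c-p^2}.
$$
By (6), $S_c(p(z))/z$ is nonincreasing, which is (15).

For arbitrary $\varphi$, Tonelli's theorem gives $-n^{-1}\mathbb E\log\det G(z)=\int_0^1p(vz)\,dv/v$. The last claim now follows from (15) and (7). ∎

## Appendix D. Proofs of Main Results

For Theorems 1(a) and 3(a), it suffices by (1) to bound $\mathbb E\Lambda_n=\mathbb E\operatorname{tr}g(A)$ from below. We first reduce to bounded finite-dimensional features.

Keep the first $m$ coordinates of $\varphi_2$, and replace $\varphi(x)$ by zero wherever $\|\varphi(x)\|>m$. This does not increase $b$. It does not increase $\log\det A$ either, since it sets rows and columns of the feature matrix to zero. As $m\to\infty$, the truncated values of $\operatorname{tr}A^{-1}$ converge to the original value and are bounded by $n/\gamma$. Any lower bound valid for all truncations is therefore valid for $\varphi$.

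**Proof of Theorem 1.** Put $t=\gamma+\beta_0$, $c=d/n$ and $\delta=\mathbb P(b(X)>\beta_0)$. Take $w$ from Proposition 3, and let $\bar w=\int w\,d\rho$. Pointwise,
$$
\big(1-(\gamma+b)w\big)_+\ge1-tw-\mathbf 1\{b>\beta_0\}.
$$
By (11) and Jensen's inequality,
$$
\frac1n\mathbb E\Lambda_N\ge\bar w-\log\bar w+c\,\ell\Big(\frac{1-t\bar w-\delta}c\Big)\ge J_{t,c}\Big(\bar w+\frac\delta t\Big)-\frac\delta t\ge J^*(t,c)-\frac\delta\gamma .
$$
Lemma 2 and (1) give part (a). Part (b) follows from Lemma 1, (8), and equality in (1). ∎

**Proof of Theorem 2.** Let $p_n$ be the function in Lemma 4 for a $d$-dimensional feature map of $k$. Put
$$
\hat p_n(z)=\frac1n\operatorname{tr}\big[zK_X(I+zK_X)^{-1}\big],\qquad\hat z=\frac1{\gamma\hat\lambda}.
$$

*Step 1: uniform control of the inputs.* By Lemma 2, replacing one input changes $n\hat p_n(z)$ by at most one, and $|\mathbb E\hat p_n(z)-p_n(z)|\le1/(2\sqrt n)$. The Efron–Stein inequality then gives $\mathbb E|\hat p_n(z)-p_n(z)|^2\le1/n$.

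Both functions extend to continuous nondecreasing maps from $[0,\infty]$ to $[0,1]$, and this estimate extends to the endpoints. For each $\epsilon>0$, choose a grid of at most $2+1/\epsilon$ points, including the endpoints, across which $p_n$ has increments at most $\epsilon$. Monotonicity and a union bound give
$$
\sup_z|\hat p_n(z)-p_n(z)|\to0\quad\text{in probability}. \tag{16}
$$

*Step 2: uniform control of the labels.* Condition on the inputs, and choose an orthonormal eigenbasis of $K_X$ ordered by increasing eigenvalue. The coordinates $\zeta_i$ of $Y$ in this basis are independent normals with unit variance. Each $\zeta_i^2$ stochastically dominates a $\chi_1^2$ variable. Quantile transformation therefore gives iid $\chi^2_1$ variables $Q_i\le\zeta_i^2$.

For every $\lambda$, the corresponding eigenvalues of $A^{-1}$ form a nonincreasing sequence in $[0,1/\gamma]$. Summation by parts gives, simultaneously for all $\lambda$,
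$$
Y^\top A^{-1}Y\ge\operatorname{tr}A^{-1}-\frac1\gamma\max_{j\le n}\Big|\sum_{i\le j}(Q_i-1)\Big|.
$$
By Kolmogorov's inequality, the maximum is $O_{\mathbb P}(\sqrt n)$. Thus
$$
\frac2n\mathcal F_n^\gamma-\log2\pi\ge\frac{1-\hat p_n(\hat z)}\gamma+\log\gamma+\int_0^1\hat p_n(v\hat z)\frac{dv}v-o_{\mathbb P}(1). \tag{17}
$$

*Step 3: the lower bound.* Place all samples on one probability space. Every subsequence has a further subsequence along which the errors in (16) and (17) vanish almost surely. Fix an outcome for which they vanish. By Helly's theorem, any further subsequence has a refinement along which $\hat p_n(v\hat z)$ converges for all $v\in(0,1]$ to a nondecreasing function $\pi(v)$. Put $p_0=\pi(1)\in[0,1\wedge c]$.

If $p_0=1\wedge c$, then $S_{d/n}(p_n(\hat z))\to\infty$. By (15) and (16), $\pi\equiv p_0$, and Fatou's lemma shows that the right side of (17) diverges.

If $p_0<1\wedge c$, then (15) and (16) give
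$$
\pi(v)\ge S_c^{-1}\big(vS_c(p_0)\big). \tag{18}
$$
By Fatou's lemma, (7) and (8), the lower limit of the right side of (17) is at least
$$
\frac{1-p_0}\gamma+\log\gamma+\int_0^1\pi(v)\frac{dv}v\ \ge\ J_{\gamma,c}\Big(\frac{1-p_0}\gamma\Big)\ \ge\ J^*(\gamma,c). \tag{19}
$$
This proves (a).

*Step 4: equality.* Under the hypothesis of (b), we may also arrange in Step 3 that the mean free energy converges almost surely. Both inequalities in (19) are then equalities. Thus $p_0=p^*$, and (18) is an equality for almost every $v$. Its left side is monotone and its right side is continuous, so equality holds on all of $(0,1)$.

Let $\hat\nu_n$ be the empirical spectral distribution of $\hat\lambda^{-1}K_X$. By (5), we have shown that
$$
\int\frac{vy}{\gamma+vy}\,\hat\nu_n(dy)\to\int\frac{vs^*x}{\gamma+vs^*x}\,\nu_c(dx),\qquad0<v<1 .
$$
So the Stieltjes transforms converge, on an interval of the negative axis, to that of a probability measure. This implies weak convergence. The limit is the same along every subsequence considered, which proves (b). ∎

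**Proof of Theorem 3.** *(a)* Put $c=d/n$ and take $w$ from Proposition 3. Choose a measurable $\vartheta$ with values in $[0,1]$ such that
$$
\big(1-(\gamma+b)w\big)_+=\vartheta\,(1-\gamma w).
$$
Then $(1-\vartheta)(1-\gamma w)=\min\{1-\gamma w,\,bw\}$, so
$$
(1-\vartheta)\Big(\frac1w-\gamma\Big)\le b. \tag{20}
$$
Let $\theta=\int\vartheta\,d\rho$, and split the first integral in (11) using the weights $\vartheta$ and $1-\vartheta$.

If $\theta>0$, put $w_1=\theta^{-1}\int\vartheta w\,d\rho$. Jensen's inequality gives
$$
\int\vartheta(w-\log w)\,d\rho+c\,\ell\Big(\frac{\theta(1-\gamma w_1)}c\Big)\ge\theta J_{\gamma,c/\theta}(w_1)\ge\theta J^*\Big(\gamma,\frac c\theta\Big).
$$
The function $g_0$ is convex and nonincreasing, because $g''>0$ on $(0,1]$ and $g'(1)=0$. Also $w-\log w=g(1/w)\ge g_0(1/w)$. If $\theta<1$, Jensen's inequality and (20) give
$$
\int(1-\vartheta)(w-\log w)\,d\rho\ge(1-\theta)\,g_0\Big(\gamma+\frac{\beta_0}{1-\theta}\Big).
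$$
Add the two bounds, omitting a term of weight zero, and apply Lemma 2 and (1).

*(b)* Take the linear term as $\varphi_1$. The bound on $\mathbb Eb(X)$ is then immediate. After sorting the observations by $\xi$, the matrix $A$ has two diagonal blocks, whose sizes divided by $n$ tend almost surely to $\theta$ and $1-\theta$. Conditional on the $\xi_i$, apply Lemma 1 to each block of positive limiting proportion. By (8), the limits per observation are $J^*(\gamma,c/\theta)$ and $g_0(\gamma+\beta_0/(1-\theta))$.

Since $1\le g(v)\le1/\gamma+v$ for $v\ge\gamma$, the conditional expectations per observation are uniformly bounded. Dominated convergence and equality in (1) prove the claim.

*(c)* Put $t=\gamma+\beta_0$, let $w$ minimize $J_{t,c}$, and set
$$
q=\frac{1-tw}c,\qquad\theta=\frac{1-tw}{1-\gamma w}\in(0,1).
$$
Then $\gamma+\beta_0/(1-\theta)=1/w<1$ and $\theta(1-\gamma w)/c=q$. Consequently,
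$$
\theta J_{\gamma,c/\theta}(w)+(1-\theta)\,g_0\Big(\gamma+\frac{\beta_0}{1-\theta}\Big)=w-\log w+c\,\ell(q)=J^*(t,c).
$$
Stationarity of $J_{t,c}$ gives $1-1/w=tq/(1-q)$, and so
$$
J_{\gamma,c/\theta}'(w)=1-\frac1w-\frac{\gamma q}{1-q}=\frac{\beta_0q}{1-q}>0 .
$$
Thus $J^*(\gamma,c/\theta)<J_{\gamma,c/\theta}(w)$, which proves the strict inequality.

Now let $c<1$, $\gamma=\beta_0^2$ and $\beta_0\to0$. Finiteness of $J_{t,c}(w)$ requires $w>(1-c)/t$. Hence
$$
J^*(t,c)\ge\frac{1-c-o(1)}{\beta_0}.
$$
For fixed $\theta\in(0,c)$, taking $w=1$ gives $J^*(\gamma,c/\theta)\le1+(c/\theta)\,\ell(\theta/c)$, a bound independent of $\gamma$. The minimum in (4) is therefore at most $(1-\theta)^2/\beta_0+O(1)$. The upper limit of the ratio is at most $(1-\theta)^2/(1-c)$. Let $\theta\uparrow c$. ∎

**Proof of Proposition 1.** *(a)* Use the notation of (10). The posterior mean at $X_{j+1}$ is $\sum_{i\le j}(u_{j+1}^\top G_ju_i)Y_i$. Taking its variance given the inputs shows that
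$$
\mathcal R_j\ge V_j:=\mathbb E\sum_{i\le j}(u_{j+1}^\top G_ju_i)^2 .
$$
We may assume that $V_{n-1}$ and $V_n$ are finite. Put
$$
G=G_{n-1},\qquad\omega=\frac1{1+u_n^\top Gu_n},\qquad h=1-\omega,\qquad U=\sum_{i<n}(u_n^\top Gu_i)^2 .
$$
Then $h=u_n^\top G_nu_n$, so $\mathbb Eh=p$ by exchangeability. Also $\mathbb EU=V_{n-1}$. The identity $G=G^2+\sum_{i<n}Gu_iu_i^\top G$ gives
$$
h=\omega U+\omega\|Gu_n\|^2. \tag{21}
$$
For the first term, (21) implies $\omega^2U\le h(1-h)$. By the Cauchy–Schwarz and Jensen inequalities,
$$
\mathbb E[\omega U]\le\sqrt{V_{n-1}\,p(1-p)}.
$$
For the second term, let $T=\mathbb E[\omega\,G^{1/2}u_nu_n^\top G^{1/2}\mid X_1,\dots,X_{n-1}]$. Define $\omega'$ like $\omega$, with $u_{n+1}$ in place of $u_n$. Using $2\omega\omega'\le\omega^2+\omega'^2$, symmetry, and $\omega Gu_n=G_nu_n$, we obtain
$$
\mathbb E\operatorname{tr}T^2=\mathbb E\big[\omega\omega'(u_{n+1}^\top Gu_n)^2\big]\le\mathbb E(u_{n+1}^\top G_nu_n)^2=\frac{V_n}n .
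$$
Lemma 2 gives $\mathbb E\operatorname{tr}G^2\le\mathbb E\operatorname{tr}G\le d+1-np$. Hence
$$
\mathbb E\big[\omega\|Gu_n\|^2\big]=\mathbb E\operatorname{tr}(GT)\le\sqrt{V_n\Big(\frac{d+1}n-p\Big)}.
$$
Taking expectations in (21) and applying Cauchy–Schwarz once more yields
$$
p^2\le(V_{n-1}+V_n)\Big(\frac{d+1}n-p^2\Big),
$$
which proves (a).

*(b)* Let $\tilde p=n^{-1}\mathbb ED_N$ and $w=(1-\tilde p)/\gamma$. Lemma 2 gives $|p-\tilde p|\to0$. By (1), (8), (10), and Lemmas 2 and 4,
$$
\frac2n\mathbb E\mathcal F_n^\gamma-\log2\pi\ge J_{\gamma,1}(w)-o(1).
$$
For $0<w\le1/\gamma$ we have $J_{\gamma,1}(w)=(1+\gamma)w-2\log w-1-\log\gamma$, which is minimized at $w^*=2/(1+\gamma)$. With $y=w/w^*$,
$$
J_{\gamma,1}(w)-J^*(\gamma,1)=2(y-1-\log y)\ge2(\sqrt y-1)^2 .
$$
The hypothesis therefore implies $\limsup y\le(1+\sqrt\Delta)^2$, and so $\limsup(1-p)\le2\gamma(1+\sqrt\Delta)^2$. By part (a),
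$$
\mathcal R_{n-1}+\mathcal R_n\ge\frac{p^2}{1+1/n-p^2}\ge\frac1{2(1-p)+1/n}-1 .
$$
Taking lower limits completes the proof. ∎
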